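# The Delay Penalty in Stochastic Multi-Armed Bandits Grows with the Number of Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

For stochastic bandits with $K$ arms and delay $d$, the best known guarantees add a term $O(d)$, independent of $K$, to a logarithmic bound for the non-delayed problem. We show that this independence relies on slack in the non-delayed bound, and we determine the order of the penalty for two sharper benchmarks.

First, we find the minimax regret up to universal constants for all $K$, $T$ and $d$, also when $d$ is only a quantile of the delay. It is **not** $O(\sqrt{KT}+d)$: the delay term can be as large as $d\log^*K$.

Second, every index policy, including UCB, can keep $1+\varepsilon$ times its own non-delayed regret under a fixed delay, at an additive cost
$$O\left(\frac{\log(1+\varepsilon K)}{\log(1+\varepsilon)}\,\Delta_{\max}d\right).$$
No algorithm improves this coefficient, even against KL-UCB on instances with equal gaps.

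## 1 Introduction

A recommender or an adaptive trial must keep acting while the results of earlier actions are pending. In the stochastic Multi-Armed Bandit (MAB) problem, the cost of this lag is usually expressed as a penalty added to the regret of the non-delayed problem.

Joulani et al. (2013) showed that any algorithm can be run under a fixed delay $d$ with a penalty of at most $K\Delta_{\max}d$, where $\Delta_{\max}$ is the largest sub-optimality gap. Lancewicki, Segal, Koren and Mansour (2021) removed the factor $K$. Write $\mathcal R_T^{MAB}=\sum_{\Delta_i>0}\log(T)/\Delta_i$. They proved that Successive Elimination (SE) satisfies
$$\mathcal R_T\le 325\,\mathcal R_T^{MAB}/q+4d \tag{1}$$
whenever delays are independent of rewards and are at most $d$ with probability at least $q$. They also showed that UCB can pay $\Omega(Kd)$, and asked whether some variant of UCB can match SE.

These two guarantees have different first terms. The earlier one keeps the actual regret of the non-delayed algorithm, whereas (1) uses an upper bound that may be much larger. This paper asks how far the first term of (1) can be sharpened before $K$ must reappear in the second.

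### 1.1 Our contributions

**Minimax regret:** Let $\Lambda$ be the number of times, at least one, that the logarithm must be applied to $K$ to bring it down to $\max\{1,qd/K\}$. We prove that the minimax regret in the setting of (1) is
$$\Theta\Big(\min\big\{T,\ \sqrt{KT/q}+\Lambda d\big\}\Big). \tag{2}$$
For example, take a fixed delay $d=K$ and horizon $T=K\log^*K$, where $\log^*$ is the iterated logarithm. Every algorithm then has regret $\Omega(T)$ on some instance, although $\sqrt{KT}+d=o(T)$. The hard instance is Bernoulli with constant gaps.

**Index policies:** Define
$$\Phi(K,\varepsilon)=\frac{\log(1+\varepsilon K)}{\log(1+\varepsilon)},\qquad \Phi(K,0)=K.$$
A rate limit on each arm lets any index policy keep $(1+\varepsilon)/q$ times its non-delayed regret, with penalty $3\Phi\Delta_{\max}d$. This gives a variant of UCB with penalty $O(\Delta_{\max}d\log K)$.

We prove a matching lower bound against all delayed algorithms, for every $K\ge2$ and $\varepsilon\ge0$. Keeping the regret of KL-UCB within any fixed factor forces a coefficient of order $\log K$. Keeping it with factor one forces a coefficient of order $K$, so the penalty of Joulani et al. is optimal.

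**Summary and comparison of bounds:** Table 1 lists the results for a fixed delay.

| | Previous work | This paper |
|---|---|---|
| Minimax regret, upper bound | $\sqrt{KT\log T}+d$ | $\sqrt{KT}+\Lambda d$ |
| Minimax regret, lower bound | $\sqrt{KT}+d$ | $\sqrt{KT}+\Lambda d$ |
| Penalty for index policies, upper bound | $K\Delta_{\max}d$ | $\Phi\Delta_{\max}d$ |
| Penalty for index policies, lower bound for all algorithms | $\Delta_{\max}d$ | $\Phi\Delta_{\max}d$ |

*Table 1: Constants and truncation at $T$ are omitted. The first entry is the usual gap-free form of the analysis behind (1).*

### 1.2 Related work

Schlisselberg et al. (2025) refine the delay term in (1) to the average gap times the maximal number of missing observations. Wu and Wager (2022) give quantile bounds for Thompson sampling. Both retain a logarithmic first term. The adversarial bound $O(\sqrt{KT}+\sqrt{dT\log K})$ of Zimmert and Seldin (2020) has the sharp first term, but its delay term grows with $T$.

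Closest to Section 4 is Han (2026), who treats reward-dependent delays. That work gives optimistic algorithms with penalty $O(d\log^2 d)$, and matches the asymptotic exploration coefficient of a greedy optimistic rule when rewards are deterministic. It also proves a lower bound containing $\log K$, using arms whose gaps and delays range over $\log K$ scales. Our lower bounds use one gap and one delay distribution, and concern different benchmarks. Guha et al. (2010) approximate the optimal Bayesian reward under delays within a constant factor, which does not control regret.

Iterated logarithms are known to govern the number of rounds needed for best-arm identification (Agarwal et al., 2017; Jin et al., 2019). The obstruction in Theorem 2 is the one found by Agarwal et al. We give a short direct proof for regret that allows lost feedback. Our matching algorithm combines the aggressive elimination of these works with the reference-arm scheme of Karnin et al. (2013). The additional task is to control cumulative regret with no logarithmic loss.

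Section 4 also draws on classical ideas. Running minima of indices appear in Weber (1992), and under delays in Han (2026). The rate limit resembles TCP slow start (Jacobson, 1988), and its analysis follows the list-scheduling argument of Graham (1966). Non-delayed search for a single good arm goes back to Feldman (1962) and Rodman (1978).

## 2 Problem Setup and Background

There are $K\ge2$ arms with rewards in $[0,1]$, means $\mu_i$ and gaps $\Delta_i=\max_j\mu_j-\mu_i$. In round $t\le T$ the learner pulls an arm $a_t$. The arm's label and the reward arrive, without a timestamp, at the end of round $t+d_t$. The delay $d_t\in\{0,1,\ldots,\infty\}$ has a distribution that may depend on the arm, and it is independent of the reward. The regret is $\mathcal R_T=\mathbb E\sum_t\Delta_{a_t}$.

Throughout, $d\ge1$ is an integer and $q_i$ is the probability that a delay of arm $i$ is at most $d$. Let $m_t(i)$ and $n_t(i)$ count the pulls and the arrivals of arm $i$ before round $t$. Both are zero for $t\le1$.

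Simultaneous arrivals are processed in random order. A reward affects nothing until it arrives, so we may generate the process from independent i.i.d. streams: the $n$-th *pull* of arm $i$ has delay $D_{i,n}$, and its $n$-th *arrival* has reward $X_{i,n}$ (compare Joulani et al., 2013, Lemma 4).

Logarithms are natural, and $c,C$ denote positive universal constants. Put
$$\ell_0=K,\qquad \ell_h=\max\{1,\log\ell_{h-1}\},\qquad \Lambda(K,s)=\min\{r\ge1:\ell_r\le s\}.$$
In particular, $\Lambda(K,1)=\log^*K$.

## 3 Minimax Regret

In this section the learner is given $d$ and $q>0$ such that $q_i\ge q$ for all $i$. Set $s=\max\{1,qd/K\}$ and $\Lambda=\Lambda(K,s)$.

### 3.1 Elimination with a waiting arm

The algorithm explores in batches. While it waits for feedback, it plays an arm selected in the previous phase.

**Procedure Batch$(S,N,z)$.** Pull each arm of $S$ exactly $\lceil N/q\rceil$ times, and then pull $z$ for $d$ rounds. We call these the *exploration* pulls and the *waiting* pulls. For $i\in S$, let $\hat\mu_i$ be the mean of the rewards of arm $i$ that arrive during the batch, or zero if none arrives.

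**Procedure Select$(S,n,r,z)$.** Replace $r$ by $\min\{r,\log^*K\}$, which does not change $\ell_r$. Put $U_r=S$, $N_r=n$, and $N_h=n\ell_h^3$ for $h<r$. For $h=r,\ldots,1$:

1. If $|U_h|=1$, return its element. Otherwise run Batch$(U_h,N_h,z)$.
2. Let $U_{h-1}$ consist of the $\lceil |S|/\ell_{h-1}^4\rceil$ arms of $U_h$ with the largest estimates.

Return the single element of $U_0$.

**Algorithm 1.** Put $n_j=s2^j$, let $J\ge0$ be the least integer with $n_J\ge qT/K$, and put $\gamma_j=n_J^{1/4}n_j^{-3/4}$. Start with $S_0=[K]$ and any arm $z_0$. For $j=0,\ldots,J$:

1. Set $z_{j+1}=\text{Select}(S_j,n_j,\Lambda+j,z_j)$.
2. Run Batch$(S_j,n_j,z_j)$, and set $S_{j+1}=\{i\in S_j:\hat\mu_i\ge\hat\mu_{z_{j+1}}-\gamma_j\}$.

Play $z_{J+1}$ in all remaining rounds.

**Theorem 1.** *Algorithm 1 satisfies $\mathcal R_T\le C\big(\sqrt{KT/q}+\Lambda d\big)$.*

Select keeps a set of arms rather than a single leader, so its error depends on the logarithm of the factor by which the set shrinks. This avoids a union bound over all $K$ arms. Phase $j$ waits at most $\Lambda+j+1$ times, on an arm whose expected gap is $O(2^{-j/2})$. The proof is in Appendix A.1.

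### 3.2 Lower Bound

**Theorem 2.** *Let every delay be $d$ with probability $q$ and infinite otherwise. For every algorithm there is a Bernoulli instance, with one mean $2/3$ and all others $1/3$, on which*
$$\mathcal R_T\ge\tfrac1{30}\min\{T,\Lambda d\}.$$
*There is also a Bernoulli instance on which $\mathcal R_T\ge\frac1{32}\min\{T,\sqrt{KT/q}\}$.*

Roughly, $v$ observations of the best arm can single it out from only $e^{O(v)}$ competitors. Its share of the pulls therefore grows by at most one exponentiation every $d$ rounds. Appendix A.2 gives the proof.

Theorems 1 and 2 establish (2). They also show how much slack a $K$-free penalty requires.

**Corollary 1.** *Fix $K$, and suppose the minimax regret is at most $c_1\sqrt{KT}+c_2d$ for all horizons and fixed delays, where $c_1\ge1$. Then $c_2\ge r/30-\sqrt r$ for $r=\Lambda(K,\lceil c_1^2\rceil)$. Conversely, for every constant $r\geq1$, regret $O(\sqrt{KT\ell_r}+d)$ is attainable.*

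*Proof.* For the first claim, apply Theorem 2 with $d=\lceil c_1^2\rceil K$ and $T=rd$. For the second, apply Theorem 1 with $\max\{d,\lceil K\ell_r\rceil\}$ in place of $d$, and use $\min\{T,K\ell_r\}\le\sqrt{KT\ell_r}$. ∎

## 4 Index Policies

An *index policy* $A$ gives arm $i$ a score $f_i(X_{i,1},\ldots,X_{i,n})\in[-\infty,\infty]$ based on its own rewards. It pulls the arm with the highest score and breaks ties toward the smallest label. The functions $f_i$ are arbitrary and may depend on $K$ and $T$. Examples are UCB and KL-UCB with exploration level $\log T$, MOSS, and the Gittins rule.

Let $N_i$ be the number of pulls of arm $i$ when $A$ runs for $T$ rounds without delay, and let $\mathcal R_T^A=\sum_i\Delta_i\mathbb EN_i$. Write $\Phi=\Phi(K,\varepsilon)$, which lies in $[1,K]$.

### 4.1 Index policies with slow start

**Algorithm 2.** Given $A$, $d$ and $\varepsilon\ge0$, put $w=\Phi d/K$. In round $t$:

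1. Give arm $i$ the priority $\min_{0\le n\le n_t(i)}f_i(X_{i,1},\ldots,X_{i,n})$.
2. Call arm $i$ *available* if $m_t(i)-m_{t-d}(i)\le w+\varepsilon\, m_{t-d}(i)$.
3. Pull the available arm of highest priority, breaking ties toward the smallest label.

Some arm is always available, because $w\ge d/K$.

**Theorem 3.** *For every index policy and every instance, Algorithm 2 satisfies*
$$\mathcal R_T\le(1+\varepsilon)\sum_{i:\Delta_i>0}\frac{\Delta_i\,\mathbb EN_i}{q_i}+3\Phi\Delta_{\max}d.$$
*Under a fixed delay $d$, the first term is $(1+\varepsilon)\mathcal R_T^A$.*

The delays of optimal arms are unrestricted. For UCB and $\varepsilon=1$, the bound is $O(\mathcal R_T^{MAB}/q+\Delta_{\max}d\log K)$ whenever $q_i\ge q$ for the sub-optimal arms. For a common delay distribution, this matches the gap-weighted SE bound of Lancewicki et al. (2021, Eq. (1)). The proof is in Appendix B.1.

### 4.2 Lower Bound

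KL-UCB (Garivier and Cappé, 2011) scores an arm with $n$ rewards of mean $\hat\mu$ by
$$\max\{u\in[\hat\mu,1]:n\,\mathrm{kl}(\hat\mu,u)\le\log T\},$$
where $\mathrm{kl}$ is the Bernoulli divergence. We take the score to be $1$ when $n=0$. The only property we use is that the score is $1$ until a reward below $1$ is seen, and is smaller afterwards.

**Theorem 4.** *Let $K\ge2$ and $\varepsilon\ge0$, and let the delay be fixed at $d\ge400(1+\varepsilon)^2K$. There is $\theta=\theta(K,\varepsilon)$ such that the following holds for $T\ge\theta d$. For every algorithm there is an instance, in which every reward distribution has at most two values and all sub-optimal arms have the same gap $\Delta>0$, such that*
$$\mathcal R_T\ge(1+\varepsilon)\,\mathcal R_T^{\mathrm{KL\text{-}UCB}}+c\,\Phi(K,\varepsilon)\,\Delta d.$$

In the hard instances, one arm always pays $1$ and the others occasionally fail. KL-UCB tests the arms one at a time. A delayed learner that concentrates on few arms keeps pulling them after they have failed. A learner that spreads its pulls tests arms that KL-UCB would never reach. Appendix B.2 gives an exact identity for these two costs and shows that they cannot both be small. The logarithm in $\Phi$ comes from spreading the failure rates over many scales.

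The gaps in this construction are of order $1/d$ for fixed $K$ and $\varepsilon$. The next statement shows that no extra term depending only on $K$ and $\varepsilon$ can remove the lower bound for index policies.

**Corollary 2.** *There is an index policy for which the inequality of Theorem 4 holds at $T=\theta d$, on instances with a common gap satisfying $\Delta d\ge c'(K,\varepsilon)\sqrt d$.*

## 5 Discussion

The coefficient of the delay depends on the benchmark to which it is added. In the worst case it has order:

- $1$ for $O(\mathcal R_T^{MAB})$;
- $\log^*K$ for $O(\sqrt{KT})$;
- $\log K$ for a constant multiple of the regret of an index policy;
- $K$ for that regret itself.

None of this contradicts (1), whose first term is large on our instances. Since $\log^*K$ grows extremely slowly, (2) settles a rate rather than a practical cost.

Unlike SE, our algorithms take $d$ as input, and Algorithm 1 also takes $q$. A fixed delay can be read off from the first arrival, at an extra cost of $\Delta_{\max}(d+1)$. We do not know whether the same bounds can be attained at all quantiles of an unknown distribution simultaneously. We also leave open the optimal coefficient for index policies when $d$ is below the threshold in Theorem 4.

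## A Minimax Regret

### A.1 Proof of Theorem 1

For a set $S$ of arms, put $b(S)=\min_{i\in S}\Delta_i$ and $W(S)=\sum_{i\in S}\Delta_i$. Within a batch, put $\xi_i=\hat\mu_i-\mu_i$.

**Lemma 1.** *Condition on the history before Batch$(S,N,z)$. Then $\mathbb E e^{N\xi_i^2/16}\le4$ for every $i\in S$. Moreover, every possibly data-dependent set $U\subseteq S$ of a given size $k$ satisfies*
$$\mathbb E\,\frac1k\sum_{i\in U}|\xi_i|\le4\sqrt{\frac{\log(4|S|/k)}N}.$$

*Proof.* The number of arrivals from arm $i$ dominates a binomial variable of mean at least $N$. It is therefore below $N/2$ with probability at most $e^{-N/8}$. The actions of the batch are fixed in advance, so given the delays, the arriving rewards are a fixed number of fresh samples. By Hoeffding's inequality,
$$\Pr(|\xi_i|>x)\le e^{-N/8}+2e^{-Nx^2}\le3e^{-Nx^2/8}\qquad(0\le x\le1).$$
Since $|\xi_i|\le1$, it follows that $\mathbb Ee^{N\xi_i^2/16}\le1+\int_1^\infty3y^{-2}\,dy=4$.

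For the second claim, apply Jensen's inequality to $\psi(x)=e^{Nx^2/16}$:
$$\psi\Big(\mathbb E\,\frac1k\sum_{i\in U}|\xi_i|\Big)\le\frac1k\sum_{i\in S}\mathbb E\psi(|\xi_i|)\le\frac{4|S|}k.\qquad∎$$

**Lemma 2.** *Let $n\ge1$. Conditionally on the preceding history, the output $z'$ of Select$(S,n,r,z)$ satisfies $\mathbb E\Delta_{z'}\le b(S)+60\sqrt{\ell_r/n}$. The expected regret of its exploration pulls is at most*
$$\frac{10n}q\Big(W(S)+60K\sqrt{\ell_r/n}\Big).$$

*Proof.* We may assume $r\le\log^*K$. For $1\le h<r$ we then have $\ell_h>1$ and $\ell_{h-1}=e^{\ell_h}\ge2\ell_h$. Hence $\sum_{1\le h<r}1/\ell_h\le2$.

Consider step $h$. Let $o$ be a best arm of $U_h$, and put $\delta_h=10\sqrt{\ell_h/N_h}$. We have
$$\log(4|U_h|/|U_{h-1}|)\le\log(4\ell_{h-1}^4)\le6\ell_h.$$
By Lemma 1, three quantities have conditional expectation at most $\delta_h$: the error $|\xi_o|$, the average of $|\xi_i|$ over $U_h$, and its average over $U_{h-1}$.

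The average estimate over $U_{h-1}$ is at least the average estimate over $U_h$. If $o$ is dropped, it is also at least $\hat\mu_o$. So both the average gap and the smallest gap increase by at most $2\delta_h$ in expectation. In total,
$$\sum_h2\delta_h\le20\sqrt{\ell_r/n}+\frac{20}{\sqrt n}\sum_{1\le h<r}\frac1{\ell_h}\le60\sqrt{\ell_r/n}.$$
This proves the first claim.

The first batch has at most $2|S|n/q$ exploration pulls. A later batch runs only if $|U_h|\ge2$, and then $|U_h|\le2|S|/\ell_h^4$. It therefore has at most $4|S|n/(q\ell_h)$ exploration pulls. These counts are deterministic given $S$ and sum to at most $10|S|n/q$. In each batch the expected average gap is at most $W(S)/|S|+60\sqrt{\ell_r/n}$. ∎

We now prove the theorem. Assume $T\ge\max\{d,K/q\}$, since otherwise $\mathcal R_T\le T$ suffices. Then
$$qT/K\le n_J\le2qT/K,\qquad Ks/q\le d+\sqrt{KT/q}. \tag{3}$$
We bound the regret of all phases, run to completion, followed by $T$ further rounds.

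**A good arm survives.** Let $o$ be a best arm of $S_j$ and write $z=z_{j+1}$. The arm $z$ always belongs to $S_{j+1}$. If $o$ is dropped, then $\mu_o-\mu_z\le|\xi_o|+|\xi_z|-\gamma_j$. Thus
$$b(S_{j+1})-b(S_j)\le(|\xi_o|+|\xi_z|-\gamma_j)^+\le(|\xi_o|+|\xi_z|)^5/\gamma_j^4.$$
Both arms are determined before the batch of step 2. By Lemma 1, the expectation is at most $Cn_j^{-5/2}\gamma_j^{-4}=C\sqrt{n_j}/n_J$. Summing over phases gives $\mathbb Eb(S_j)\le C/\sqrt{n_J}$ for every $j$.

**The remaining gaps shrink.** From $\ell_{h+1}\le\ell_h/8+2$ and $\ell_\Lambda\le s$, we get $\ell_{\Lambda+j}\le s8^{-j}+3$. Hence $\sqrt{\ell_{\Lambda+j}/n_j}\le4^{-j}+\sqrt{3/n_j}$, and Lemma 2 gives
$$\mathbb E\Delta_{z_{j+1}}\le C\big(4^{-j}+n_j^{-1/2}\big). \tag{4}$$
Every $i\in S_{j+1}$ satisfies $\Delta_i\le\Delta_z+\gamma_j+|\xi_i|+|\xi_z|$. Also, $\gamma_j\ge n_j^{-1/2}$, and consecutive values of $\gamma_j$ differ by a constant factor. Together with $W(S_0)\le K$, this yields
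$$\mathbb EW(S_j)\le CK(4^{-j}+\gamma_j)\qquad(0\le j\le J). \tag{5}$$

**Total regret.** By Lemma 2 and (5), the exploration pulls of both steps cost at most
$$\frac{CK}q\sum_{j\le J}n_j(4^{-j}+\gamma_j)\le\frac{CK}q\big(s+\sqrt{n_J}\big).$$
By (4) and $n_j\ge2^j$, the waiting pulls cost at most
$$Cd\sum_{j\ge0}(\Lambda+j+1)2^{-j/2}\le C\Lambda d.$$
The final rounds cost at most $CT(4^{-J}+n_J^{-1/2})$, and $T4^{-J}\le Ts/n_J\le Ks/q$. Applying (3) to these bounds proves the theorem. ∎

### A.2 Proof of Theorem 2

Let $P_0$ be the law when all means are $1/3$, and $P_i$ the law when arm $i$ instead has mean $2/3$. Choose the best arm $I$ uniformly. For each arm, draw in advance the outcomes of its successive pulls, each equal to $0$, $1$ or "lost".

Divide time into blocks of $d$ rounds, and let $M_r(i)$ count the pulls of arm $i$ in the first $r$ blocks. The actions in a block depend only on the learner's random seed and on outcomes from earlier blocks. Define
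$$v_0=0,\qquad v_1=16s,\qquad v_r=e^{v_{r-1}}\ \ (r\ge2),\qquad u_r=\frac{v_rd}{sK},$$
so that $qu_r\le v_r$. Consider the event
$$E_{r,i}=\{M_{r-1}(i)\le u_{r-1},\ M_r(i)>u_r\}.$$

This event depends on arm $i$ only through its first $\lfloor u_{r-1}\rfloor$ outcomes. Under $P_0$, the likelihood ratio of one outcome has second moment $1-q+q(4/3+1/6)=1+q/2$. By Cauchy–Schwarz,
$$P_i(E_{r,i})\le\sqrt{e^{v_{r-1}/2}\,P_0(E_{r,i})}.$$
At most $rd/u_r=rsK/v_r$ arms can have $M_r(i)>u_r$. By concavity of the square root,
$$\Pr(E_{r,I})\le\sqrt{e^{v_{r-1}/2}\,rs/v_r}.$$
For $r=1$ the right side is $1/4$. For $r\ge2$ we have $v_{r-1}\ge8rs$, so it is at most $\sqrt{rs\,e^{-4rs}}\le e^{-3r/2}$. These bounds sum to less than $1/2$. Hence, with probability at least $1/2$, we have $M_r(I)\le u_r$ for every complete block $r$.

Take $r=\min\{\Lambda-3,\lfloor T/d\rfloor\}$, and first suppose $r\ge2$. Write $\exp^{(k)}$ for the $k$-fold exponential. Since $16s\le\exp^{(3)}(s)$ and $\ell_{\Lambda-1}>s$,
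$$v_r\le\exp^{(\Lambda-1)}(s)<K.$$
Thus $u_r\le d$, and the regret averaged over $I$ is at least $(r-1)d/6$. This suffices, because $\min\{\Lambda,T/d\}\le r+3\le5(r-1)$.

If $r\le1$, then $\min\{T,\Lambda d\}\le4\min\{T,d\}$. The first $\min\{T,d\}$ actions are independent of $I$, and each costs at least $1/6$ on average. This completes the first claim.

The second claim follows the standard argument of Auer et al. (2002). Use means $1/2$ and $1/2+\Delta$, where $\Delta=\frac14\min\{1,\sqrt{K/(qT)}\}$. One outcome has KL divergence at most $4q\Delta^2$. Write $M(i)$ for the total number of pulls of arm $i$. Pinsker's inequality gives
$$\mathbb E_iM(i)\le\mathbb E_0M(i)+T\sqrt{2q\Delta^2\,\mathbb E_0M(i)}.$$
The average over $i$ is at most $T(1/2+\sqrt2/4)\le7T/8$, so the average regret is at least $\Delta T/8$. ∎

## B Index Policies

### B.1 Proof of Theorem 3

Define the counts $N_i$ by running $A$ without delay on the streams $X_{i,n}$ that Algorithm 2 observes. Abbreviate $f_i(n)=f_i(X_{i,1},\ldots,X_{i,n})$. Call arm $i$ *unfinished* in round $t$ if $n_t(i)<N_i$, and *finished* otherwise.

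**Unfinished arms have precedence.** Let $i$ be unfinished and $j$ finished. The priority of $i$ equals $f_i(n)$ for some $n<N_i$. In its own run, $A$ pulled $i$ at a time when $i$ had $n$ samples and $j$ had some number $n'\le N_j$ of samples. Thus $(f_i(n),-i)>(f_j(n'),-j)$ lexicographically. Since $n'\le n_t(j)$, the priority of $j$ is at most $f_j(n')$. So Algorithm 2 prefers $i$ to $j$.

**Pulls of unfinished arms.** Fix a sub-optimal arm $i$ with $q_i>0$. Let $G_i\ge0$ be the least integer such that $N_i$ of $D_{i,1},\ldots,D_{i,G_i}$ are at most $d$. Since $N_i$ depends only on rewards, $\mathbb EG_i=\mathbb EN_i/q_i$.

If $i$ is unfinished in round $t$, then $m_{t-d}(i)\le G_i-1$. If it is also pulled in that round, availability gives
$$m_{t+1}(i)\le(1+\varepsilon)(G_i-1)+w+1\le(1+\varepsilon)G_i+w.$$
These pulls therefore contribute at most the first term of the theorem plus $Kw\Delta_{\max}=\Phi\Delta_{\max}d$.

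**Pulls of finished arms.** Since $\sum_in_T(i)<T=\sum_iN_i$, some arm $j$ is unfinished in every round. A finished arm can be pulled only when $j$ is unavailable. If $\varepsilon=0$, then $w=d$ and this never happens.

For $\varepsilon>0$, put $\phi_t=w+\varepsilon m_t(j)$. If $j$ is unavailable in round $t$, then
$$\phi_t>(1+\varepsilon)\phi_{t-d}\qquad\text{and}\qquad\phi_{t-d}<d.$$
If this happens $k\ge1$ times in one residue class modulo $d$, then $(1+\varepsilon)^{k-1}<d/w=K/\Phi$. Also,
$$\Phi\ge\frac{\log(1+\varepsilon K)}\varepsilon\ge\frac K{1+\varepsilon K}.$$
Hence $(1+\varepsilon)^{k-1}<1+\varepsilon K$, which gives $k\le1+\Phi\le2\Phi$. Finished arms are therefore pulled at most $2\Phi d$ times in total. ∎

### B.2 Proof of Theorem 4

**The instances.** Let $\alpha,\beta\ge1$ be parameters, and put $\Delta=1-e^{-1/\beta}$. Draw independent standard exponential variables $Z_i$, and set
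$$\lambda_i=1-\exp(-1/\beta-Z_i/\alpha)\ge\Delta.$$
A pull of an *imperfect* arm $i$ *fails* with probability $\lambda_i$. It pays $1-\Delta/\lambda_i$ if it fails and $1$ otherwise, so its mean is $1-\Delta$. A *perfect* arm always pays $1$.

Let $P_0$ be the law when all arms are imperfect, and $P_i$ the law when only arm $i$ is perfect. These laws include the draw of the rates. The prior chooses the perfect arm $I$ uniformly. Define
$$p(u)=\mathbb E(1-\lambda_i)^u=\frac{e^{-u/\beta}}{1+u/\alpha},\qquad H(u)=\sum_{v\ge u}p(v),\qquad H_0=H(0).$$
Since $p(u+v)\le e^{-v/\beta}p(u)$,
$$H(u)/p(u)\le1/\Delta\le2\beta. \tag{6}$$
Comparing the sum $H_0$ with an integral, split at $\beta$, gives
$$\frac\alpha e\log(1+\beta/\alpha)\le H_0\le\alpha\big(2+\log(1+\beta/\alpha)\big). \tag{7}$$

Without delay, KL-UCB pulls the arms in label order, each until its first failure. Under the prior, it makes at most $Q_0=(K-1)H_0/2$ sub-optimal pulls in expectation, for every horizon. Let $Q$ be the corresponding expectation for the delayed algorithm. By averaging, it suffices to choose $\alpha,\beta$ such that
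$$Q-(1+\varepsilon)Q_0\ge c\,\Phi d. \tag{8}$$
Further rounds only increase $Q$, so we take $T=\theta d$, where $\theta$ is a sufficiently large multiple of $3$.

Let $\mathcal F_t$ be generated by the learner's seed and the rewards of all pulls before round $t$, including pending ones. An arm is *alive* at $t$ if none of these pulls of it has failed, and *dead* otherwise. The likelihood ratio of $P_i$ to $P_0$ on $\mathcal F_t$ is the $P_0$-martingale
$$L_t(i)=\frac{\mathbf 1\{i\text{ is alive at }t\}}{p(m_t(i))}.$$
Divide time into blocks of $d$ rounds. All actions of a block are measurable at its start.

**Lemma 3.** *Inequality (8) can be achieved if $\varepsilon\ge2^{-18}$ or $K<32$.*

*Proof.* Put $g=400(1+\varepsilon)^2$, $\alpha=d/(gK)\ge1$ and $\beta=K\alpha$. Let $M_r$ count the pulls of $I$ in the first $r$ blocks, and put $Y_r=\log(1+\min\{M_r,\beta\}/\alpha)$.

At the start of block $r$, write $m_i$ and $L_i$ for the count and likelihood ratio of arm $i$, and $x_i$ for its number of pulls in the block. If $m_i\le\beta$, then $L_i\le e(\alpha+m_i)/\alpha$. Changing measure gives
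$$\mathbb E\left[\frac{x_I\mathbf 1\{m_I\le\beta\}}{\alpha+m_I}\right]=\frac1K\,\mathbb E_0\sum_i\frac{L_ix_i\mathbf 1\{m_i\le\beta\}}{\alpha+m_i}\le\frac{ed}{K\alpha}=eg.$$
By Jensen's inequality, $\mathbb E[Y_r-Y_{r-1}]\le\log(1+eg)$.

Let $\rho=\log(1+K)/(2\log(1+eg))$ and $r=\lfloor\rho\rfloor$, and take $\theta\ge\max\{r,1\}$. Markov's inequality for $Y_r$ gives $\Pr(M_r\ge\beta)\le1/2$. Since $\beta\le d/2$, we obtain $Q\ge rd/4$. The first block alone gives $Q\ge d/2$. Averaging the two bounds yields $Q\ge(1+\rho)d/8$.

By (7), $H_0\le3\alpha\log(1+K)$. Also, $\log(1+eg)\le7+2\log(1+\varepsilon)\le7(1+\varepsilon)$. Hence
$$(1+\varepsilon)Q_0\le\frac{3(1+\varepsilon)\log(1+eg)}g\,\rho d\le\frac{\rho d}{16}.$$
The left side of (8) is therefore at least $(1+\rho)d/16$. If $K<32$, conclude with $\Phi\le K$. If $\varepsilon\ge2^{-18}$, conclude with $\Phi\le1+\log K/\log(1+\varepsilon)\le C(1+\rho)$. ∎

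From now on, assume $\varepsilon<2^{-18}$ and $K\ge32$. Set
$$\eta=\max\{2^{13}\varepsilon,1/K\}\le\frac1{32},\qquad\alpha=\frac d{\eta^2K},\qquad\beta=\frac d\eta.$$
Then $\beta/\alpha=\eta K\ge1$, and (6) and (7) give
$$\frac1\Delta\le2\beta\le\frac{K\alpha}{16}\le\frac{KH_0}4. \tag{9}$$

The next lemma expresses the excess over $Q_0$ exactly. Define
$$V_t=\sum_{i<j}L_t(i)L_t(j)\,H\big(\max\{m_t(i),m_t(j)\}\big),$$
$$B_t=\sum_{i\ne a_t}L_t(i)\,\mathbf 1\{a_t\text{ is dead at }t,\text{ or }m_t(i)>m_t(a_t)\}.$$

**Lemma 4.** $K(Q-Q_0)=\mathbb E_0\sum_{t\le T}B_t-\mathbb E_0V_{T+1}$.

*Proof.* A change of measure gives $KQ=\mathbb E_0\sum_t\sum_{i\ne a_t}L_t(i)$. In round $t$, only the terms of $V_t$ that involve $a_t$ change. The martingale property and $H(u)-H(u+1)=p(u)$ give
$$\mathbb E_0[V_t-V_{t+1}\mid\mathcal F_t]=\mathbf 1\{a_t\text{ is alive at }t\}\sum_{i\ne a_t}L_t(i)\,\mathbf 1\{m_t(i)\le m_t(a_t)\}.$$
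The right side equals $\sum_{i\ne a_t}L_t(i)-B_t$. Sum over $t$ and use $V_1=KQ_0$. ∎

Call a block *uncertain* if $\sum_iL_t(i)-\max_iL_t(i)\ge K/2$ in its first round $t$.

**Lemma 5.** *Under $P_0$, given the history at the start of an uncertain block, the sum of $B_t$ over the block has expectation at least $2^{-10}\eta Kd$.*

*Proof.* Use $m_i,L_i,x_i$ as in Lemma 3, and put $y_i=\min\{\alpha+m_i,\beta\}$. Let $E_1$ be the conditional expectation of the sum when only the condition "$a_t$ is dead" is kept in $B_t$. Let $E_2$ be the same with only the condition "$m_t(i)>m_t(a_t)$". It suffices to bound $\max\{E_1,E_2\}$ from below.

An alive arm $j$ survives $v$ further pulls with probability $p(m_j+v)/p(m_j)\le1/(1+v/y_j)$. The expected number of its pulls in the block that are made while it is dead is thus at least
$$\sum_{v=0}^{x_j-1}\frac v{y_j+v}\ge\frac{x_j(x_j-1)}{2(y_j+x_j)}.$$
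Call an arm *light* if it is alive at the start of the block and $x_j\le y_j$. Within the block the arms evolve independently, and each $L_t(i)$ has conditional mean $L_i$. Since $\sum_{i\ne j}L_i\ge K/2$ for every $j$,
$$E_1\ge\frac K8\left(\sum_{j\text{ light}}\frac{x_j(x_j-1)}{y_j}+\sum_{j\text{ not light}}(x_j-1)^+\right). \tag{10}$$

If the arms that are not light receive at least $d/2$ pulls, then $E_1\ge K(d/2-K)/8$, which suffices. If some light arm receives more than $d/8$ pulls, then
$$E_1\ge\frac K8\cdot\frac{(d/8)(d/16)}\beta=2^{-10}\eta Kd.$$

In the remaining case, sort the light arms by increasing $m_j+x_j$. Let $U^-$ be the shortest initial segment that receives at least $d/8$ pulls, and let $U^+$ contain the other light arms. Then $U^-$ receives at most $d/4$ pulls, and so $U^+$ receives at least $d/4$.

Fix $i\in U^-$, $j\in U^+$ and an integer $u\in[m_i,m_i+x_i)$. Consider the round in which $i$ is pulled with count $u$.

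- If $j$ then has count greater than $u$, this round contributes $L_j\ge y_j/\alpha$ to $E_2$.
- Otherwise, since $m_j+x_j>u$, arm $j$ is pulled with count $u$ later in the block. By then $i$ has count greater than $u$, so that later round contributes $L_i$. Here $m_j\le u<m_i+x_i\le\alpha+2m_i$, and hence $L_i\ge(\alpha+m_i)/\alpha\ge y_j/(2\alpha)$.

Different triples $(i,j,u)$ give different terms of $E_2$. Therefore
$$E_2\ge\frac d{16\alpha}\sum_{j\in U^+}y_j.$$
Combine this with (10), applying the AM–GM inequality to each $j\in U^+$:
$$\frac{E_1+E_2}2\ge\sqrt{\frac{Kd}{128\alpha}}\sum_{j\in U^+}\sqrt{x_j(x_j-1)}\ge\frac{\eta K}{12}\Big(\frac d4-K\Big)\ge\frac{\eta Kd}{96}.\qquad∎$$

**Lemma 6.** *Let $\sigma\le T/d$ be the number of consecutive uncertain blocks at the start of the run. If $T\ge K/\Delta$, then $d\,\mathbb E_0\sigma\ge KH_0/8$.*

*Proof.* The process $\Psi_t=\sum_iL_t(i)H(m_t(i))$ starts at $KH_0$, and its conditional expected decrease in each round is at most $1$. Optional stopping gives
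$$KH_0-\mathbb E_0\Psi_{\sigma d+1}\le d\,\mathbb E_0\sigma.$$
Each summand of $\Psi_t$ is at most $L_t(i)H_0$, and by (6) it is also at most $1/\Delta$.

If $\sigma<T/d$, use the second bound for the arm with the largest ratio and the first bound for the others. By (9), $\Psi_{\sigma d+1}\le KH_0/2+1/\Delta\le3KH_0/4$. If $\sigma=T/d$, then $\Psi_{\sigma d+1}\le K/\Delta\le\sigma d$. Hence $\mathbb E_0\Psi_{\sigma d+1}\le3KH_0/4+d\,\mathbb E_0\sigma$, and the claim follows. ∎

**Completing the proof.** We show that
$$Q-(1+\varepsilon)Q_0\ge2^{-15}\eta KH_0. \tag{11}$$
This is immediate if $Q>KH_0$, so assume $Q\le KH_0$. First we bound the terminal term in Lemma 4, which equals
$$\mathbb E_0V_{T+1}=\sum_{i<j}\mathbb E_i\Big[L_{T+1}(j)\,H\big(\max\{m_{T+1}(i),m_{T+1}(j)\}\big)\Big].$$
By (6), each integrand is at most $1/\Delta$. If arm $i$ receives at least $2T/3$ pulls, the integrand is at most $H(2T/3)/p(T/3)\le e^{-T/(3\beta)}/\Delta$. By Markov's inequality, the complementary event has $P_i$-probability at most $3KQ/T$. Thus
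$$\mathbb E_0V_{T+1}\le\frac{K^2}\Delta\left(e^{-T/(3\beta)}+\frac{3K^2H_0}T\right).$$

The ratios of $\beta$, $1/\Delta$ and $H_0$ to $d$ are bounded above and below by positive functions of $K$ and $\varepsilon$. We can therefore choose $\theta(K,\varepsilon)$ so that $T\ge K/\Delta$ and $\mathbb E_0V_{T+1}\le2^{-15}\eta K^2H_0$. Lemmas 4–6 then give
$$Q-Q_0\ge(2^{-13}-2^{-15})\,\eta KH_0.$$
Since $\varepsilon Q_0\le2^{-14}\eta KH_0$, inequality (11) follows.

Finally, (7) gives
$$\eta KH_0\ge\frac de\cdot\frac{\log(1+\eta K)}\eta.$$
If $\eta=1/K$, the last fraction equals $K\log2\ge\Phi\log2$. If $\eta=2^{13}\varepsilon$, it is at least $2^{-14}\Phi$, because $\log(1+\varepsilon)\ge\varepsilon/2$. This proves (8) and the theorem. ∎

### B.3 Proof of Corollary 2

Keep the prior on $I$ and on the failure rates, and change the rewards. An imperfect arm now pays $1/2$ when it fails, and a fair bit otherwise. Arm $I$ is Bernoulli with mean $1/2+\Delta'$, where $\Delta'\le1/4$. All sub-optimal gaps equal $\Delta'$.

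Let the index be $1$ until the reward $1/2$ is seen, and $0$ afterwards. Without delay, this policy makes at most $Q_0$ sub-optimal pulls in expectation.

When $\Delta'=0$, the new feedback can be simulated from the old by replacing each failure with $1/2$ and each reward $1$ with a fair bit. So (8) holds for the expected number of pulls of arms other than $I$. By Pinsker's inequality, passing to $\Delta'>0$ changes this expectation by at most $T\sqrt{2T}\,\Delta'$. Since $T=\theta d$, the change is at most $c\Phi d/2$ when $\Delta'=c'(K,\varepsilon)/\sqrt d$ for a sufficiently small $c'(K,\varepsilon)>0$. Multiplying by $\Delta'$ and averaging over the prior proves the corollary, with $c/2$ in place of $c$. ∎
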